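\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\linf}{\ell_{\mathrm{inf}}(\delta)}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{Exact Conditions on Nonlinear Lyapunov--Krasovskii Rates for Integral Input-to-State Stability with Delay-Dependent Impulses and a Minimum Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider nonlinear time-delay systems whose impulses depend on past states and are separated by a minimum dwell time. A Lyapunov--Krasovskii functional is assumed to have a positive definite decay rate and a positive input weight, both locally Lipschitz, and a continuous monotone jump bound. We prove that these three functions guarantee uniform integral input-to-state stability (iISS), with the gain that appears in the Lyapunov inequalities, if and only if a dwell-time inequality holds and an explicit covering cost diverges. When the ratio of the decay rate to the input weight is bounded, the same conditions are necessary for iISS with any gain, and one integral decides whether the dwell-time inequality alone is enough for every jump bound. The criterion contains the minimum dwell-time theorem of Zhang, which requires exponential rates. We also show that either no dwell time meets the criterion or all dwell times beyond an explicit value do. For exponential rates and a class of oscillating input weights, the threshold is computed in closed form. In one example it grows linearly with the delay, although a fixed dwell time makes the unforced system stable for every delay.
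\end{abstract}

\begin{keyword}
Impulsive systems \sep time-delay \sep integral input-to-state stability \sep delay-dependent impulses \sep nonlinear rates \sep dwell time
\end{keyword}

\end{frontmatter}

\section{Introduction}

The state of an impulsive system follows a differential equation except at isolated moments, when it is reset. If a reset is computed from sampled or transmitted data, it depends on earlier values of the state, and delay then enters the impulses as well as the continuous dynamics. Such an impulse can bring back a large value that the continuous dynamics has already removed. How far apart the impulses must be for stability to survive has been studied with Lyapunov--Krasovskii functionals in \cite{LZ,Z,ZB}.

Input-to-state stability (ISS) \cite{S89} bounds the state by the amplitude of the input, and integral input-to-state stability (iISS) \cite{S98} bounds it by the energy of the input. Both notions were developed for impulsive systems in \cite{HLT} and for impulsive systems with delayed continuous dynamics in \cite{CZ,LLX11}. With delay in both parts of the system, ISS was treated by Liu and Zhang \cite{LZ} and iISS by Zhang \cite{Z}. Theorem~1 of \cite{Z} assumes that a functional $V$ satisfies $\mathrm{D}^+V\le-\lambda V+\chi(\|w\|)(1+V)$ and a linear estimate at the impulses, and it gives a sufficient minimum dwell time. Zhang and Braverman \cite{ZB} later obtained average dwell-time conditions for the unforced system, again with exponential rates. For iISS this is a real restriction. The inequality above forces a bounded response to small constant inputs, so it excludes even the iISS equation $\dot x=-x/(1+x^2)+w$. Weaker dissipation is allowed in \cite{CGP}, where there are no impulses, and in \cite{WLR}, where the functional does not increase at jumps.

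More is known about nonlinear rates when there is no delay. For ISS, a nonlinear dwell-time condition suffices \cite{DM}, and so does the stability of a scalar comparison system without input \cite{MH}; see also \cite{LLX12}. For iISS, Liu, Russo, Liberzon and Cavallo \cite{LRLC} showed by examples that slow switching need not preserve the property. Sufficient conditions with nonlinear rates are given in \cite{LRLC,LTL}. We are not aware of a necessary and sufficient condition on such rates for iISS, with or without delay.

This paper gives such a condition for impulse sequences with a minimum dwell time $\delta$. We allow $\mathrm{D}^+V\le-\mu(V)+\chi(\|w\|)\sigma(V)$, where $\mu$ is positive definite, $\sigma$ is positive, and both are locally Lipschitz. The jump bound may be any continuous nondecreasing function of the present and delayed values that vanishes at the origin. Theorem~\ref{th1} shows that every system with these rates is uniformly iISS with gain $\chi$ exactly when a dwell-time inequality (D) and an energy condition (E) hold. If $\mu/\sigma$ is bounded, as it is in \cite{Z}, the gain need not be prescribed. Theorem~\ref{th2} gives an integral test under which (D) implies (E), and shows that the test is optimal for bounded $\mu/\sigma$. Theorem~\ref{th3} shows that increasing $\delta$ beyond an explicit value never helps. Exactness always refers to the rates: when the conditions fail, one explicit system with those rates lacks the property, though other systems may have it.

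Section~\ref{Sec2} fixes the setting and Section~\ref{Sec3} proves the three theorems. Section~\ref{Sec4} specializes to exponential rates, recovers Theorem~1 of \cite{Z}, and computes a threshold determined by (E). Examples follow in Section~\ref{Sec5} and conclusions in Section~\ref{Sec6}.

\section{Preliminaries}\label{Sec2}

\subsection{Notation}

We write $\R^+=[0,\infty)$, $[a]_+=\max\{a,0\}$, and $\|\cdot\|$ for the Euclidean norm. The classes $\Kinf$ and $\mathcal{KL}$ have their usual meaning. For an interval $J$, $\PC(J,\R^n)$ consists of the right continuous functions that have left limits and finitely many discontinuities in each compact subinterval. For $r\ge0$, the space $\PC=\PC([-r,0],\R^n)$ carries the supremum norm $\|\cdot\|_r$. The history $x_t\in\PC$ is given by $x_t(s)=x(t+s)$, and $x_{t^-}$ is obtained from it by replacing the value at $s=0$ with $x(t^-)$.

\subsection{Problem Formulation}

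We study the system of \cite{Z},
\begin{equation}\label{sys}
\begin{cases}
\dot x(t)=f(t,x_t,w(t)), & t\ne t_k,\\
x(t)-x(t^-)=I_k(t,x_{t^-},w(t^-)), & t=t_k,\ k=1,2,\dots,\\
x_{t_0}=\varphi\in\PC,
\end{cases}
\end{equation}
with $t_0\ge0$, input $w\in\PC([t_0,\infty),\R^m)$, and $f(t,0,0)=I_k(t,0,0)=0$. As in \cite{Z}, we assume that maximal solutions exist, are unique, and can be continued as long as they remain bounded; see \cite{BL} for conditions ensuring this. The class $\linf$ consists of the impulse sequences with $t_k-t_{k-1}\ge\delta$ for all $k\ge1$. The next two definitions follow \cite{LLX11,Z}.

\begin{definition}\label{def1}
System \eqref{sys} is \emph{uniformly iISS over $\linf$ with gain $\gamma\in\Kinf$} if there are $\alpha\in\Kinf$ and $\beta\in\mathcal{KL}$ such that, for all $t_0$, $\varphi$, $w$ and all sequences in $\linf$, the solution is global and
\begin{equation}\label{iiss}
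\alpha(\|x(t)\|)\le\beta(\|\varphi\|_r,t-t_0)+\int_{t_0}^t\gamma(\|w(s)\|)\dd s+\sum_{t_0<t_k\le t}\gamma(\|w(t_k^-)\|),\qquad t\ge t_0.
\end{equation}
It is \emph{uniformly iISS over $\linf$} if this holds with some gain.
\end{definition}

\begin{definition}\label{def2}
A function $V_1:[-r,\infty)\times\R^n\to\R^+$ belongs to $\nu_0$ if, for every $x\in\PC([-r,\infty),\R^n)$, the map $t\mapsto V_1(t,x(t))$ is piecewise right continuous and is continuous wherever $x$ is. A functional $V_2:\R^+\times\PC\to\R^+$ belongs to $\nu_0^*$ if $t\mapsto V_2(t,x_t)$ is continuous for every such $x$.
\end{definition}

For $V_1\in\nu_0$ and $V_2\in\nu_0^*$ we set
\[
V(t,\phi)=V_1(t,\phi(0))+V_2(t,\phi),\qquad \bar V_1(t,\phi)=\sup_{s\in[-r,0]}V_1(t+s,\phi(s)).
\]
The symbol $\mathrm{D}^+V(t,\phi)$ denotes the upper right Dini derivative of $V$ along the solution of the differential equation in \eqref{sys} with $x_t=\phi$.

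\begin{definition}
We call $(\mu,\sigma,\rho)$ \emph{rates} if the following hold. The decay rate $\mu:\R^+\to\R^+$ is locally Lipschitz and vanishes exactly at $0$. The input weight $\sigma:\R^+\to(0,\infty)$ is locally Lipschitz. The jump bound $\rho:\R^+\times\R^+\to\R^+$ is continuous and nondecreasing in each variable, and $\rho(0,0)=0$.
\end{definition}

Given rates, let $\Phi_\tau(b)$ be the value at time $\tau$ of the solution of $\dot\xi=-\mu(\xi)$, $\xi(0)=b$, and put
\begin{gather*}
F(s)=\int_1^s\frac{\mathrm{d}y}{\mu(y)},\qquad S(s)=\int_0^s\frac{\mathrm{d}y}{\sigma(y)},\qquad h(s)=\frac{\mu(s)}{\sigma(s)},\\
T(b,a)=[F(b)-F(a)]_+,\qquad C(a,b)=[S(b)-S(a)]_+ .
\end{gather*}
Then $F(0)=-\infty$, $F(\Phi_\tau(b))=F(b)-\tau$, and $\mathrm{d}S=h\dd F$. For the equation
\begin{equation}\label{ode}
\dot\xi=-\mu(\xi)+\sigma(\xi)u,\qquad \xi\ge0,\quad u\ge0,
\end{equation}
we call $\int u$ the energy of the input. Thus $T(b,a)$ is the time of free descent from $b$ to $a$, $C(a,b)$ is the energy of an instantaneous climb from $a$ to $b$, and $h(y)$ is the energy per unit time needed to stay at $y$.

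\section{Necessary and Sufficient Conditions for iISS}\label{Sec3}

Fix rates $(\mu,\sigma,\rho)$, a delay $r\ge0$ and a dwell time $\delta>0$, and write $d=[\delta-r]_+$. Our first condition is
\begin{equation}
\rho\big(\Phi_\delta(b),\Phi_d(b)\big)<b\qquad\text{for all } b>0. \tag{D}
\end{equation}
To state the second, define for $\tau\ge0$, $b>0$ and $0\le p\le b$
\begin{equation}\label{K}
K_\tau(b,p)=\inf_{0<y\le b}k_\tau(b,p;y),\qquad
k_\tau(b,p;y)=h(y)\big[\tau-T(b,\min\{y,p\})\big]_++C(y,p).
\end{equation}
The number $k_\tau(b,p;y)$ is the energy spent in going from $b$ to a level at least $p$ in time $\tau$, when all spare time is spent at the level $y$. Note that $K_\tau(b,p)=0$ if $p\le\Phi_\tau(b)$.

Each triple $(b,p,q)$ with $0\le p,q\le b<\rho(p,q)$ defines a \emph{jump interval} $J=[b,\rho(p,q)]$ with \emph{price}
\[
\pi(J)=K_\delta(b,p)+K_d(b,q).
\]
The \emph{covering cost} of $[1,c]$ is
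\begin{equation}\label{B}
B(c)=\inf\bigg\{\sum_j\pi(J_j)+\int_{[1,c]\setminus\bigcup_jJ_j}\frac{\mathrm{d}s}{\sigma(s)}\bigg\},
\end{equation}
where the infimum is over all finite, possibly empty, families of jump intervals. The function $B$ is nondecreasing, and our second condition is
\begin{equation}
\lim_{c\to\infty}B(c)=\infty. \tag{E}
\end{equation}

\begin{theorem}\label{th1}
Let $\chi\in\Kinf$. Say that system \eqref{sys} has the rates $(\mu,\sigma,\rho)$ if there are $V_1\in\nu_0$, $V_2\in\nu_0^*$ and $\alpha_1,\alpha_2,\alpha_3\in\Kinf$ such that, for all $t$, $k$, $x\in\R^n$, $\zeta\in\R^m$, $\phi\in\PC$ and all inputs $w$,
\begin{itemize}
\item[(i)] $\alpha_1(\|x\|)\le V_1(t,x)\le\alpha_2(\|x\|)$ and $0\le V_2(t,\phi)\le\alpha_3(\|\phi\|_r)$;
\item[(ii)] $\mathrm{D}^+V(t,\phi)\le-\mu(V(t,\phi))+\chi(\|w(t)\|)\,\sigma(V(t,\phi))$;
\item[(iii)] $S\big(V_1(t,\phi(0)+I_k(t,\phi,\zeta))+V_2(t,\phi)\big)\le S\big(\rho(V(t,\phi),\bar V_1(t,\phi))\big)+\chi(\|\zeta\|)$.
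\end{itemize}
The following statements are equivalent.
\begin{itemize}
\item[(a)] Every system \eqref{sys} with the rates $(\mu,\sigma,\rho)$ is uniformly iISS over $\linf$ with gain $\chi$.
\item[(b)] The scalar system
\begin{equation}\label{ext}
\dot x=-\sgn(x)\mu(|x|)+\sigma(|x|)\chi(|w|),\qquad x(t_k)=\rho\big(|x(t_k^-)|,\|x_{t_k^-}\|_r\big)
\end{equation}
is uniformly iISS over $\linf$ with gain $\chi$.
\item[(c)] Conditions \textup{(D)} and \textup{(E)} hold.
\end{itemize}
If $h=\mu/\sigma$ is bounded, the equivalence remains true when the words ``with gain $\chi$'' are deleted from (a) and (b).
\end{theorem}

When $\sigma\ge1$, the function $S$ is increasing and $1$-Lipschitz, so (iii) follows from the same inequality with $S$ omitted on both sides.

\begin{proof}
System \eqref{ext} satisfies (i)--(iii) with $V_1=|x|$ and $V_2=0$, so (a) implies (b). Steps 1--5 show that (c) implies (a). Steps 6 and 7 show that (b) implies (c), and they do so for an arbitrary gain when $h$ is bounded.

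\medskip\noindent\emph{Step 1: scalar inequalities.}
Assume (c). The empty family in \eqref{B} gives $S(\infty)=\infty$. Let $x$ be a maximal solution; all times below lie in its interval of existence. Put $v(t)=V(t,x_t)$ for $t\ge t_0$ and $v(t)=V_1(t,x(t))$ for $t_0-r\le t<t_0$. Set
\begin{gather*}
\bar v(t)=\sup_{[t-r,t]}v,\qquad p_k=v(t_k^-),\qquad q_k=\sup\big(\{p_k\}\cup v([t_k-r,t_k))\big),\\
u(t)=\chi(\|w(t)\|),\qquad u_k=\chi(\|w(t_k^-)\|),\qquad \mathcal E(s,t)=\int_s^tu+\sum_{s<t_k\le t}u_k .
\end{gather*}
Apply Definition~\ref{def2} to $x$ and to the function that agrees with $x$ before $t_k$ and equals $x(t_k^-)$ from $t_k$ on. This gives $p_k=V(t_k,x_{t_k^-})$ and $V_2(t_k,x_{t_k})=V_2(t_k,x_{t_k^-})$. Since $\bar V_1(t_k,x_{t_k^-})\le q_k$, condition (iii) yields
\begin{equation}\label{jump}
S(v(t_k))\le S(\rho(p_k,q_k))+u_k .
\end{equation}
Call $[s,t]$ a \emph{flow interval} if it lies in some $[t_{k-1},t_k]$. On such an interval we read $v(t_k)$ as $v(t_k^-)$, which makes $v$ continuous. Integration of (ii) over a flow interval gives
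\begin{align}
S(v(t))-S(v(s))&\le\int_s^t\big(u-h(v)\big),\label{flowS}\\
F(v(t))-F(v(s))&\le\int_s^t\Big(\frac{u}{h(v)}-1\Big)\qquad\text{if $v>0$ on $[s,t]$}.\label{flowF}
\end{align}

\medskip\noindent\emph{Step 2: a lower bound for the energy.}
We claim that if $b>0$ and $v\le b$ on a flow interval $[s,s+\tau]$, then
\begin{equation}\label{lower}
K_\tau(b,v(s+\tau))\le\int_s^{s+\tau}u .
\end{equation}
Shift time so that $s=0$, and let $p=v(\tau)$. The case $p=0$ is trivial, so let $p>0$. If $v$ vanishes somewhere, \eqref{flowS} gives $\int_0^\tau u\ge C(0,p)\ge k_\tau(b,p;y)$ for $y=\min\{p,\Phi_\tau(b)\}$. Otherwise, let $y$ minimize $h$ on $[\min v,b]$. By \eqref{flowF},
\begin{equation}\label{hold}
\int_0^tu\ge h(y)\big[t-T(b,v(t))\big]_+,\qquad 0\le t\le\tau .
\end{equation}
If $y\ge p$, the right-hand side at $t=\tau$ equals $k_\tau(b,p;y)$. If $y<p$, there is a time $t'$ with $v(t')=y$, and \eqref{flowS} gives $\int_{t'}^\tau u\ge C(y,p)+h(y)(\tau-t')$. Adding \eqref{hold} at $t=t'$ yields $\int_0^\tau u\ge k_\tau(b,p;y)$. This proves \eqref{lower}.

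\medskip\noindent\emph{Step 3: decrease under small energy.}
Let $H=2\delta+r$. We claim that for $0<a\le A$ there is $\eta>0$, independent of the solution, such that for all $b\in[a,A]$ and $t\ge t_0+2\delta$,
\begin{equation}\label{decr}
v\le b\text{ on }[t-H,t)\quad\text{and}\quad\mathcal E(t-2\delta,t)\le\eta\qquad\Longrightarrow\qquad v(t)\le b-\eta .
\end{equation}
Suppose $v\le b$ on $[t-H,t)$. Let $e=\mathcal E(t-2\delta,t)$ and $L=\exp(L_0\delta)\max_{[0,A]}\sigma$, where $L_0$ is a Lipschitz constant of $\mu$ on $[0,A]$. By (ii) and Gronwall's inequality, $v\le\Phi_\tau(b)+Le$ at the right end of every flow interval of length $\tau\le\delta$ contained in $[t-2\delta,t]$.

If $(t-\delta,t]$ contains no impulse, this gives $v(t)\le\Phi_\delta(b)+Le$. Otherwise it contains exactly one impulse $t_k$, and $[t_k-\delta,t_k]$ is a flow interval. Then $p_k\le\Phi_\delta(b)+Le$. Also $q_k\le\Phi_d(b)+Le$. This is clear if $d=0$, and if $d>0$ it holds because $[t'-d,t']\subset[t_k-\delta,t_k]$ for all $t'\in[t_k-r,t_k]$. By \eqref{jump} and \eqref{flowS}, in both cases
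\[
v(t)\le\max\Big\{\Phi_\delta(b)+Le,\ S^{-1}\Big(S\big(\rho(\Phi_\delta(b)+Le,\Phi_d(b)+Le)\big)+e\Big)\Big\}.
\]
The right-hand side is continuous in $(b,e)$, and by (D) it is less than $b$ when $e=0$. Compactness of $[a,A]$ gives \eqref{decr}.

\medskip\noindent\emph{Step 4: a bound in terms of the energy.}
Let $\Gamma(R)$ be the supremum of $v(t)$ over all solutions and all $t_0\le s\le t$ with $\bar v(s)\le R$ and $\mathcal E(s,t)\le R$. We show that $\Gamma(0^+)=0$ and that $\Gamma$ is finite. Fix such $s$ and $t$. Let
\[
P_R(b)=S^{-1}\big(S(\max\{b,\rho(b,b)\})+R\big),\qquad G(R)=P_R(P_R(P_R(R))).
\]
There are at most two impulses in $(s,s+2\delta]$. Hence \eqref{jump} and \eqref{flowS} give $v\le G(R)$ on $[s-r,\min\{t,s+2\delta\}]$. Since $G$ is finite and $G(0^+)=0$, we may assume $t>s+2\delta$.

Given $a>0$, take $\eta$ from Step 3 with $A=a$, and let $R\le\eta$ satisfy $G(R)\le a$. If $v$ exceeded $a$ somewhere in $[s,t]$, then \eqref{decr} would give $v\le a-\eta$ at the infimum of such times. This contradicts right continuity. Thus $\Gamma(0^+)=0$.

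For finiteness, choose $s'\in[s,s+\delta]$ such that $(s',s'+\delta)$ contains no impulse; either $s$ or the impulse in $(s,s+\delta)$ will do. Let
\[
R'=\max\{1,G(R)\},\qquad M(t')=\max\Big\{R',\sup_{[s',t']}v\Big\}.
\]
For each $t_k\in(s',t]$, put $b_k=M(t_k^-)$. Then $p_k,q_k\le b_k$, and $v\le b_k$ on the flow interval $[t_k-\delta,t_k]\subset[s',t]$. We have
\[
K_\delta(b_k,p_k)\le\int_{t_k-\delta}^{t_k}u,\qquad K_d(b_k,q_k)\le\int_{t_k-\delta}^{t_k}u .
\]
The first inequality is \eqref{lower}. The second is trivial if $d=0$. If $d>0$, it is \eqref{lower} on $[t'-d,t']$, where $t'\in[t_k-r,t_k]$ is a time at which $q_k$ is attained. So the triples $(b_k,p_k,q_k)$ with $\rho(p_k,q_k)>b_k$ define jump intervals of total price at most $2\mathcal E(s',t)$.

Consider the part of $[R',M(t)]$ that these intervals leave uncovered. Between impulses, $S(M)$ grows by at most $\int u$, by \eqref{flowS}. At $t_k$, the uncovered part of $[b_k,M(t_k)]$ has $\mathrm{d}S$-measure at most $u_k$, by \eqref{jump}. Therefore
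\[
B(M(t))\le C(1,R')+3\mathcal E(s',t)\le C(1,R')+3R,
\]
and (E) bounds $M(t)$ in terms of $R$ alone.

The nondecreasing function $\Gamma$ thus has a majorant $\gamma_0\in\Kinf$, and
\begin{equation}\label{bound}
v(t)\le\gamma_0\big(\max\{\bar v(s),\mathcal E(s,t)\}\big),\qquad t_0\le s\le t .
\end{equation}
By (i), solutions are bounded on bounded intervals, so they are global.

\medskip\noindent\emph{Step 5: the iISS estimate.}
Let $R,\varepsilon>0$. Put $A=\gamma_0(R)$, choose $a\in(0,A]$ with $\gamma_0(a)\le\varepsilon$, and take $\eta$ from Step 3. Let $N=\lceil A/\eta\rceil$ and $N'=\lceil R/\eta\rceil$. We claim that
\begin{equation}\label{attr}
\bar v(t_0)\le R,\quad t\ge t_0+N'(N+1)H\qquad\Longrightarrow\qquad v(t)\le\max\{\varepsilon,\gamma_0(\mathcal E(t_0,t))\}.
\end{equation}
If $\mathcal E(t_0,t)\ge R$, this follows from \eqref{bound}. Otherwise $v\le A$ on $[t_0,t]$, and one of $N'$ consecutive subintervals $[s,s']$ of length $(N+1)H$ has $\mathcal E(s,s')\le\eta$. Let $m_j=\sup_{[s+jH,s']}v$. By \eqref{decr}, $m_{j+1}\le\max\{a,m_j\}-\eta$ for $0\le j<N$. Hence $\bar v(s')\le m_N\le a$, and \eqref{bound} applied from $s'$ proves \eqref{attr}.

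Let $\beta_0(R,\tau)$ be the supremum of $v(t)$ over all solutions and times with $\bar v(t_0)\le R$, $t\ge t_0+\tau$ and $v(t)>\gamma_0(\mathcal E(t_0,t))$, where $\sup\emptyset=0$. This function is nondecreasing in $R$ and nonincreasing in $\tau$. It is at most $\gamma_0(R)$ by \eqref{bound}, and it tends to $0$ as $\tau\to\infty$ by \eqref{attr}. So it has the $\mathcal{KL}$ majorant
\[
\beta_1(R,\tau)=Re^{-\tau}+\int_1^2\!\!\int_0^1\beta_0(yR,[\tau-s]_+)\dd s\dd y .
\]
Now $v(t)\le\max\{\beta_1(\bar v(t_0),t-t_0),\gamma_0(\mathcal E(t_0,t))\}$, and (i) gives
\[
\gamma_0^{-1}\big(\alpha_1(\|x(t)\|)\big)\le\gamma_0^{-1}\big(\beta_1((\alpha_2+\alpha_3)(\|\varphi\|_r),t-t_0)\big)+\mathcal E(t_0,t).
\]
This is \eqref{iiss} with $\gamma=\chi$, so (a) holds.

\medskip\noindent\emph{Step 6: inputs with energy comparable to $K_\tau$.}
Solutions of \eqref{ode} are nondecreasing in the initial value and in the input. Fix $c>1$ and $U\ge2\max_{[0,c+1]}h$, and call a period with $u=U$ a \emph{pulse}. During a pulse, $\frac{\mathrm{d}}{\mathrm{d}t}S(\xi)=U-h(\xi)\ge U/2$ whenever $\xi\le c+1$. So no level in $[0,c+1]$ is crossed downward. Moreover, for $a,b\le c+1$, a pulse of length $2C(a,b)/U$, and hence of energy $2C(a,b)$, takes any state at least $a$ to a state at least $b$.

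Let $0\le p\le b\le c$, $b>0$, $\tau\ge0$ and $\eta>0$. We construct a piecewise constant input $u$ on $[0,\tau)$ with values in $\{0,U\}$ such that, for solutions of \eqref{ode} on $[0,\tau]$,
\begin{equation}\label{upper}
\int_0^\tau u\le2K_\tau(b,p)+\eta,\qquad\text{and}\qquad \xi(0)\ge b\ \Longrightarrow\ \xi(\tau)\ge p .
\end{equation}
We may assume $p>0$ and $\xi(0)=b$. Take $y\in(0,b]$ and $y'\in(y,c+1)$. Consider the relay that is off until $\xi=y$, and thereafter switches to $U$ whenever $\xi=y$ and to $0$ whenever $\xi=y'$. It switches finitely often on bounded intervals and keeps $\xi\ge y$. From time $T(b,y)$ on it keeps $\xi\in[y,y']$. Since $u=\frac{\mathrm{d}}{\mathrm{d}t}S(\xi)+h(\xi)$, its energy up to a time $t'$ is at most
\[
C(y,y')+[t'-T(b,y)]_+\max_{[y,y']}h .
\]
If $y\ge p$, use the relay until $t'=[\tau-T(y,p)]_+$ and zero input afterwards. If $y<p$, use it until $t'=[\tau-2C(y,p)/U]_+$ and a pulse afterwards; if $t'=0$, this pulse starts from $b\ge p$. In both cases $\xi(\tau)\ge p$, and the energy is at most
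\[
C(y,y')+\big[\tau-T(b,\min\{y,p\})\big]_+\max_{[y,y']}h+2C(y,p).
\]
Choosing $y$ nearly optimal in \eqref{K}, and then $y'$ close to $y$, gives \eqref{upper}. We regard the resulting $u$ as a fixed function of time.

\medskip\noindent\emph{Step 7: necessity.}
Suppose that \eqref{ext} is uniformly iISS over $\linf$ with gain $\gamma$. If (D) fails at some $b>0$, take $w=0$, $\varphi\equiv b$ and $t_k=t_0+k\delta$. Since $t_{k-1}+d\ge t_k-r$, induction gives $x(t_k)\ge\rho(\Phi_\delta(b),\Phi_d(b))\ge b$ for all $k$. This contradicts \eqref{iiss}, so (D) holds, whatever $\gamma$ is.

Now assume that $\gamma=\chi$ or that $h$ is bounded, and suppose $B(c)<B_0<\infty$ for all $c$. Fix $c>1$ and $U$ as in Step 6, with $U=2\sup h$ if $h$ is bounded. Choose a family for which the expression in \eqref{B} is less than $B_0$. Discard the intervals whose left endpoint is at least $c$, and order the remaining triples $(b_j,p_j,q_j)$ by increasing $b_j$.

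We construct an input $u$ and impulse times for the solution with $\varphi\equiv1$ and $w=\chi^{-1}(u)$. We keep a number $a$, initially $1$, such that the current state is at least $a$. The triples are treated in order. If $\rho(p_j,q_j)\le a$, the $j$th triple is skipped. Otherwise we proceed as follows.
\begin{enumerate}
\item Apply a pulse of energy $2C(a,b_j)$, after which $x\ge b_j$.
\item For the next $\delta$ units of time, apply the pointwise maximum of the two inputs given by \eqref{upper} for $(\tau,b,p)=(\delta,b_j,p_j)$ and $(d,b_j,q_j)$, the latter extended by zero.
\item Place an impulse at the end of this period and replace $a$ by $\rho(p_j,q_j)$.
\end{enumerate}
The state is at least $q_j$ at time $d\ge\delta-r$ of the period in item 2, and at least $p_j$ just before the impulse. So it is at least $\rho(p_j,q_j)$ after the impulse, as required. After the last triple, a pulse of energy $2C(a,c)$ gives $x(t^*)\ge c$ at some time $t^*$. From then on let $u=0$, with impulses at $t^*+\delta,t^*+2\delta,\dots$. The impulse sequence belongs to $\linf$.

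The nonempty intervals $(a,b_j)$ and $(a,c)$ used for the pulses are disjoint subsets of $[1,c]$ that the family does not cover. Hence $\int u\le2B_0+1$ if $\eta$ in \eqref{upper} is small enough. Finally, set $u=0$ on a short interval before each of the finitely many impulses in $(t_0,t^*]$. By continuous dependence and the continuity of $\rho$, we still have $x(t^*)\ge c-1$ if these intervals are short enough. The sum in \eqref{iiss} now vanishes, so
\[
\alpha(c-1)\le\beta(1,0)+\frac{\gamma(\chi^{-1}(U))}{U}\,(2B_0+1).
\]
The fraction equals $1$ if $\gamma=\chi$, and it is independent of $c$ if $h$ is bounded. Letting $c\to\infty$ gives a contradiction. Thus (E) holds.
\end{proof}

\begin{remark}
The splitting $V=V_1+V_2$ is taken from \cite{LLX11,Z}. For $r=0$, condition (D) reads $\int_p^{\rho(p,p)}\mathrm{d}s/\mu(s)<\delta$ for all $p>0$. This is the nonlinear dwell-time condition of \cite{DM} without a uniform margin, and the coordinate $F$ is also used there. Step 5 follows the known route from zero-input stability and a bounded-energy bounded-state estimate to iISS \cite{ASW,HM}. The new ingredients are condition (E) and the matching estimates \eqref{lower} and \eqref{upper}.
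\end{remark}

\begin{remark}
The last sentence of Theorem~\ref{th1} can fail for unbounded $h$. Take $\mu(s)=s+s^3$, $\sigma(s)=1+s^2$, $\rho(p,q)=p$ and $\chi(s)=s$. Then $S(\infty)<\infty$, so (E) fails. However, system \eqref{ext} satisfies $\mathrm{D}^+|x|\le-|x|/2+|w|+4|w|^3$ and its impulses do not change $|x|$. It is therefore iISS with a larger gain.
\end{remark}

In many cases (E) need not be checked. The next result identifies them by means of the integral
\[
\Omega_\delta=\int_1^\infty\Big(\min_{\Phi_\delta(s)\le y\le s}h(y)\Big)\frac{\mathrm{d}s}{\mu(s)},
\]
which involves neither $\rho$ nor $r$. For $\delta=0$ it would be the Osgood integral $\int_1^\infty\mathrm{d}s/\sigma(s)$.

\begin{theorem}\label{th2}
\begin{itemize}
\item[(a)] If $\Omega_\delta=\infty$, then \textup{(D)} implies \textup{(E)}. In that case, every system with the rates $(\mu,\sigma,\rho)$ is uniformly iISS over $\linf$ if and only if \textup{(D)} holds.
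\item[(b)] If $\Omega_\delta<\infty$ and $h$ is bounded, there is a jump bound $\rho$ satisfying \textup{(D)} for which \eqref{ext} is not uniformly iISS over $\linf$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the coordinate $z=F(s)$. Let $\tilde h=h\circ F^{-1}$ and $\omega(z)=\min_{[z-\delta,z]}\tilde h$. Then $\mathrm{d}S=\tilde h\dd z\ge\omega\dd z$ and $\Omega_\delta=\int_0^{F(\infty)}\omega\dd z$.

(a) Let $J=[b,b']$ be a jump interval with $b'=\rho(p,q)$. By (D) at $b'$, either $p>\Phi_\delta(b')$ or $q>\Phi_d(b')$. Accordingly let $(\tau,a)$ be $(\delta,p)$ or $(d,q)$, so that $F(b')<F(a)+\tau$. Fix $y\in(0,b]$ and split $F(J)$ at $z^*=F(\min\{y,a\})+\tau$.

The part with $z\le z^*$ has length at most $[\tau-T(b,\min\{y,a\})]_+$. On it $F(y)\in[z-\delta,z]$, so $\omega(z)\le h(y)$. On the part with $z>z^*$, we have $F(y)<z-\tau<F(a)$ and $\omega(z)\le\tilde h(z-\tau)$, so the integral of $\omega$ over this part is at most $C(y,a)$. Thus $\int_{F(J)}\omega\le k_\tau(b,a;y)$ for every $y$, and hence $\int_{F(J)}\omega\le\pi(J)$. It follows that $B(c)\ge\int_0^{F(c)}\omega\dd z\to\infty$. The second assertion follows from Theorem~\ref{th1}, since Step 7 shows that (D) is necessary for any gain.

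(b) If $F(\infty)<\infty$, then $S(\infty)<\infty$ because $h$ is bounded. So $\rho=0$ satisfies (D) and violates (E).

Suppose $F(\infty)=\infty$. Choose reciprocals of integers $\delta/2\ge\varepsilon_0\ge\varepsilon_1\ge\dots$ such that $\tilde h$ varies by at most $2^{-j}$ on each subinterval of $[j-\delta,j+1]$ of length at most $2\varepsilon_j$. Choose a continuous nonincreasing $g:\R\to(0,\delta)$ with $g\le\varepsilon_j$ on $[j-\delta,\infty)$ for all $j$. Define $\rho(0,q)=0$ and
\[
\rho(p,q)=F^{-1}\big(F(p)+\delta-g(F(p))\big),\qquad p>0 .
\]
This is a jump bound, and (D) holds because $g>0$.

Divide $[j,j+1]$ into cells $Z=[z,z+\varepsilon_j]$. For each cell take $b=F^{-1}(z)$, $p=F^{-1}(z-\delta+2\varepsilon_j)$ and $q=0$. The jump interval $J$ of this triple contains $F^{-1}(Z)$. Using $y\in[p,b]$ in \eqref{K}, we get, for every $z'\in Z$,
\[
\pi(J)\le2\varepsilon_j\min_{[z-\delta+2\varepsilon_j,\,z]}\tilde h\le2\varepsilon_j\big(\omega(z')+2^{-j}\big).
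\]
Averaging over $z'\in Z$ and summing over the cells gives $B(c)\le2\Omega_\delta+4$ for all $c$. So (E) fails in this case too, and Theorem~\ref{th1} completes the proof.
\end{proof}

\begin{corollary}\label{cor1}
We have $\Omega_\delta=\infty$ for all $\delta>0$ in each of the following cases:
\begin{itemize}
\item[(a)] $F(\infty)=S(\infty)=\infty$ and $h$ is monotone on some half-line;
\item[(b)] $\sigma\equiv1$ and $\mu'\le L$ almost everywhere, for some $L\ge0$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (a), either $\omega(z)=\tilde h(z)$ for all large $z$, or $\omega(z)=\tilde h(z-\delta)$ for all large $z$. In case (b), $(\ln\tilde h)'\le L$ almost everywhere, so $\omega\ge e^{-L\delta}\tilde h$. In both cases $\int_0^{F(\infty)}\tilde h\dd z=S(\infty)-S(1)=\infty$.
\end{proof}

The last result of this section describes how the criterion depends on $\delta$ and $r$.

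\begin{theorem}\label{th3}
Let $\psi(p)=\rho(p,p)$ and $\theta=\sup_{p>0}T(\psi(p),p)$. Let $\mathcal D$ be the set of $\delta>0$ for which \textup{(D)} and \textup{(E)} hold. Then either $\mathcal D=\emptyset$, or $\theta<\infty$ and
\[
(r+\theta,\infty)\subset\mathcal D\subset[\theta,\infty).
\]
Which alternative occurs depends only on $\mu$, $\sigma$ and $\psi$. In particular, it does not depend on $r$.
\end{theorem}

\begin{proof}
Suppose that (D) and (E) hold for a dwell time $\delta'$, a delay $r'$, and a jump bound $\rho'$ with $\rho'(p,p)=\psi(p)$ for all $p$. Let $B'$ be the corresponding covering cost. It suffices to prove that $\theta\le\delta'$ and $(r+\theta,\infty)\subset\mathcal D$.

If $T(\psi(p),p)>\delta'$, there is $b<\psi(p)$ with $\Phi_{\delta'}(b)=p$. At this $b$, the left-hand side of (D) for the primed data is at least $\psi(p)>b$, a contradiction. Hence $\theta\le\delta'$.

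Let $\delta>r+\theta$, so that $\varepsilon:=(d-\theta)/2>0$. Since $T(b,\Phi_d(b))=d>\theta$, we have $\rho(\Phi_\delta(b),\Phi_d(b))\le\psi(\Phi_d(b))<b$. This is (D).

Let $J$ be the jump interval of a triple $(b,p,q)$. Let $(\tau,a)$ be $(\delta,p)$ if $p\ge q$, and $(d,q)$ otherwise. Then $\tau\ge d$ and $\psi(a)\ge\rho(p,q)>b$, so $T(b,a)\le\theta$. Fix $y\in(0,b]$ and write $k=k_\tau(b,a;y)$. We claim that some $y'\in(0,b]$ satisfies
\[
\varepsilon h(y')\le k\qquad\text{and}\qquad C(y',a)\le k .
\]
If $y\ge\Phi_\varepsilon(a)$, then $\tau-T(b,\min\{y,a\})\ge d-\theta-\varepsilon=\varepsilon$, and we take $y'=y$. Otherwise $k\ge C(\Phi_\varepsilon(a),a)$, and we let $y'$ minimize $h$ on $[\Phi_\varepsilon(a),a]$.

By the claim, $K_{\tau'}(b,a)\le\delta'h(y')+C(y',a)\le(1+\delta'/\varepsilon)k$ for every $\tau'\le\delta'$. Take the infimum over $y$. For the primed data, the triple $(b,a,a)$ then defines a jump interval that contains $J$ and has price at most $2(1+\delta'/\varepsilon)\pi(J)$. Therefore $B'\le2(1+\delta'/\varepsilon)B$, and (E) holds for $\delta$.
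\end{proof}

\begin{remark}
That iISS can fail however slowly the jumps occur was observed for delay-free switched systems in \cite{LRLC}. For bounded $h$ and finite $\theta$, Theorems~\ref{th1} and~\ref{th3} say exactly which rates permit this failure: it suffices to test (E) at one $\delta>r+\theta$. When $r=0$, the infimum of $\mathcal D$ is either $\theta$, the value dictated by (D) alone, or $\infty$. With delay, it can be finite and strictly larger than the value dictated by (D); see Example~\ref{eg3}.
\end{remark}

\section{iISS of Systems with Exponential Rates}\label{Sec4}

In this section $\mu(s)=\lambda s$ with $\lambda>0$, so $\Phi_\tau(b)=e^{-\lambda\tau}b$. We begin with the input weight $\sigma(s)=1+s$ used in \cite{Z}.

\begin{corollary}\label{cor2}
Let $V_1\in\nu_0$ and $V_2\in\nu_0^*$ satisfy condition (i) of Theorem~\ref{th1}. Suppose that, for some $\rho_1,\rho_2\ge0$ and $\chi\in\Kinf$,
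\begin{gather*}
\mathrm{D}^+V(t,\phi)\le-\lambda V(t,\phi)+\chi(\|w(t)\|)(1+V(t,\phi)),\\
V_1(t,\phi(0)+I_k(t,\phi,\zeta))\le\rho_1V_1(t,\phi(0))+\rho_2\bar V_1(t,\phi)+\chi(\|\zeta\|).
\end{gather*}
Suppose also that $V_2\le\kappa\bar V_1$ for some $\kappa\ge0$ and that
\begin{equation}\label{lin}
\rho_1e^{-\lambda\delta}+\rho_2e^{-\lambda d}+[1-\rho_1]_+\min\{e^{-\lambda\delta},\kappa e^{-\lambda d}\}<1 .
\end{equation}
Then \eqref{sys} is uniformly iISS over $\linf$ with gain $\chi$. The assumption $V_2\le\kappa\bar V_1$ can be dropped if the minimum in \eqref{lin} is replaced by $e^{-\lambda\delta}$.
\end{corollary}

\begin{proof}
We have $\rho_1V_1+V_2\le\rho_1V+[1-\rho_1]_+V_2$ and $V_2\le V$. So (iii) holds with $\sigma(s)=1+s$ and
\[
\rho(p,q)=\rho_1p+\rho_2q+[1-\rho_1]_+\min\{p,\kappa q\},
\]
where the minimum is replaced by $p$ if no $\kappa$ is available. Inequality \eqref{lin} is (D). Since $h(s)=\lambda s/(1+s)$ is monotone, Corollary~\ref{cor1}(a) and Theorems~\ref{th1} and~\ref{th2} apply.
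\end{proof}

\begin{remark}
Theorem~1 of \cite{Z} requires $\rho_1+\rho_2e^{\lambda r}<e^{\lambda\delta}$ when $\rho_1\ge1$, and $\rho_1+[\rho_2+(1-\rho_1)\kappa]e^{\lambda r}<e^{\lambda\delta}$ when $\rho_1<1$. Each implies \eqref{lin}, because $d\ge\delta-r$. That theorem is therefore a special case of Theorem~\ref{th1}, one in which (E) follows from (D).
\end{remark}

We next consider input weights with high peaks along a geometric sequence. For these, (E) can be the binding condition.

\begin{theorem}\label{th4}
Let $\mu(s)=\lambda s$ and $\rho(p,q)=\rho_1p+\rho_2q$ with $\rho_1,\rho_2\ge0$, and let $\Lambda>1$. Suppose that $h$ is bounded, that $\sum_{n\ge0}h(\Lambda^n)<\infty$, and that for every small $\varepsilon>0$ the function $h$ has a positive lower bound $h_\varepsilon$ on
\[
Y_\varepsilon=\bigcup_{n\ge0}[e^\varepsilon\Lambda^n,e^{-\varepsilon}\Lambda^{n+1}].
\]
Put
\[
\Theta=\rho_1\max\{e^{-\lambda\delta},\Lambda^{-1}\}+\rho_2\max\{e^{-\lambda d},\Lambda^{-1}\}.
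\]
If $\Theta<1$, every system with the rates $(\mu,\sigma,\rho)$ is uniformly iISS over $\linf$. If $\Theta>1$, system \eqref{ext} is not uniformly iISS over $\linf$.
\end{theorem}

\begin{proof}
Write $g_\tau=\max\{e^{-\lambda\tau},\Lambda^{-1}\}$. Suppose $\Theta<1$. Then (D) holds and $\rho_1+\rho_2<\Lambda$. Choose a small $\varepsilon>0$ with $e^{5\varepsilon}\Theta<1$ and $e^{3\varepsilon}<\Lambda$, and let $\eta=\varepsilon h_\varepsilon/\lambda$. Every interval $[e^{-\varepsilon}s,s]\subset Y_\varepsilon$ has $\mathrm{d}S$-measure at least $\eta$. This applies to $Z_n=[e^{-2\varepsilon}\Lambda^{n+1},e^{-\varepsilon}\Lambda^{n+1}]$ for all $n\ge0$.

Suppose the jump interval $J$ of $(b,p,q)$ meets $Z_n$. Then $b\le e^{-\varepsilon}\Lambda^{n+1}$ and
\[
\rho_1p+\rho_2q\ge e^{-2\varepsilon}\Lambda^{n+1}>e^{3\varepsilon}\Theta\Lambda^{n+1}.
\]
So $a>e^{3\varepsilon}g_\tau\Lambda^{n+1}$ for $(\tau,a)=(\delta,p)$ or for $(\tau,a)=(d,q)$. It follows that $[e^{-\varepsilon}a,b]\subset Y_\varepsilon$ and $T(b,a)<\tau-4\varepsilon/\lambda$. If $y\in[e^{-\varepsilon}a,b]$, the first term of $k_\tau(b,a;y)$ is at least $3\eta$. If $y<e^{-\varepsilon}a$, the second term is at least $\eta$. Hence $\pi(J)\ge\eta$.

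The ratio of the endpoints of a jump interval is less than $\Lambda$, so it meets at most two of the $Z_n$. Each $Z_n\subset[1,c]$ that no interval of the family meets adds at least $\eta$ to the integral in \eqref{B}. Thus $B(\Lambda^N)\ge N\eta/2$, and (E) holds.

Now suppose $\Theta>1$. For $b\in[\Lambda^n,\Lambda^{n+1}]$, put $a_\tau=\max\{\Lambda^n,e^{-\lambda\tau}b\}$. Then $g_\tau b\le a_\tau\le b$. Also $K_\tau(b,a_\tau)\le\tau h(\Lambda^n)$, as one sees by taking $y=a_\tau$ in \eqref{K}. So $(b,a_\delta,a_d)$ defines a jump interval that contains $[b,\Theta b]$ and has price at most $2\delta h(\Lambda^n)$. At most $\lceil\ln\Lambda/\ln\Theta\rceil$ such intervals are needed to cover $[\Lambda^n,\Lambda^{n+1}]$. Since $\sum h(\Lambda^n)<\infty$, the function $B$ is bounded. Both assertions now follow from Theorem~\ref{th1}.
\end{proof}

\section{Illustrative Examples}\label{Sec5}

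In all three examples the state and the input are scalar, $V_1=|x|$, and $\chi(s)=s$. The first has delay in both parts of the system.

\begin{example}\label{eg1}
Let $\sat$ be the unit saturation, and consider
\begin{align*}
\dot x(t)&=-\sat x(t)+\tfrac15\sat x(t-1)+w(t),\\
x(t_k)&=x(t_k^-)+\tfrac14\sat\Big(\int_{t_k-1}^{t_k}x(s)\dd s\Big)+w(t_k^-).
\end{align*}
For $w=0$ this is Example~1 of \cite{ZB}, where exponential rates lead to the lower bound $2.1789$ on the minimum or average dwell time.

Take $\lambda=5/8$ and $V_2(\phi)=\frac15\int_{-1}^0e^{\lambda(s+1)}\sat|\phi(s)|\dd s$. Since $1-e^\lambda/5\ge\lambda$,
\[
\mathrm{D}^+V\le-(1-e^\lambda/5)\sat V_1-\lambda V_2+|w|\le-\lambda\sat V+|w| .
\]
So the system has the rates $\mu=\lambda\sat$, $\sigma=1$ and $\rho(p,q)=p+\frac14\sat q$. The difference $b-\Phi_\delta(b)=\int_0^\delta\mu(\Phi_t(b))\dd t$ is nondecreasing in $b$ and equals $(1-e^{-\lambda\delta})b$ for $b\le1$. Hence (D) holds when $1-e^{-\lambda\delta}>1/4$. By Corollary~\ref{cor1} and Theorem~\ref{th2}, the system is uniformly iISS over $\linf$ for
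\[
\delta>\tfrac85\ln\tfrac43\approx0.4603 .
\]
\end{example}

The second example lies outside the scope of \cite[Theorem~1]{Z} for every choice of functional.

\begin{example}\label{eg2}
Let $\mu(s)=s/(1+s^2)$ and $r>0$, and consider
\[
\dot x=-\mu(x)+w,\qquad x(t_k)=\tfrac12\big(x(t_k^-)+x(t_k-r)\big)+\mu(x(t_k^-))+w(t_k^-).
\]
Take $V_2=0$, $\sigma=1$ and $\rho(p,q)=\frac12(p+q)+\mu(p)$. Since $-1/8\le\mu'\le1$, the function $\rho$ is nondecreasing and Corollary~\ref{cor1}(b) applies. The bound $\mu'\ge-1/8$ also gives $\mu(\Phi_t(b))\ge e^{-(\delta-t)/8}\mu(\Phi_\delta(b))$ for $0\le t\le\delta$. Therefore
\[
b-\Phi_\delta(b)\ge8(1-e^{-\delta/8})\,\mu(\Phi_\delta(b)),
\]
and (D) holds when $8(1-e^{-\delta/8})>2$. The system is thus uniformly iISS over $\linf$ for $\delta>8\ln(4/3)\approx2.3015$, whatever the delay.

Suppose some functional satisfied (i) and $\mathrm{D}^+V\le-\lambda V+\tilde\chi(|w|)(1+V)$ with $\lambda>0$ and $\tilde\chi\in\Kinf$. For a constant input $\varepsilon>0$ with $\tilde\chi(\varepsilon)\le\lambda/2$, we would have $V\le\max\{V(t_0,\varphi),1\}$ on $[t_0,t_1)$, however large $t_1$ is. This is impossible, because $\dot x\ge\varepsilon/2$ whenever $x\ge2/\varepsilon$.
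\end{example}

The last example shows that delay in the impulses can separate the dwell time needed for iISS from the one needed without input.

\begin{example}\label{eg3}
Consider
\[
\dot x=-x+\sigma(|x|)|w|,\qquad x(t_k)=|x(t_k^-)|+\tfrac35\|x_{t_k^-}\|_r,\qquad \sigma(s)=\frac{1+s^2}{1+s\sin^2(\pi\log_\Lambda s)},
\]
with $\sigma(0)=1$. The weight $\sigma$ is locally Lipschitz, and this is system \eqref{ext} with $\lambda=\rho_1=1$ and $\rho_2=3/5$. We have $h\le3/2$, $h(\Lambda^n)\le\Lambda^{-n}$, and $h(s)\ge\frac12\sin^2(\pi\log_\Lambda s)$ for $s\ge1$. So Theorem~\ref{th4} applies.

By Corollary~\ref{cor2}, the unforced system is uniformly globally asymptotically stable over $\linf$ for $\delta>\ln(5/2)$, for every $r$. Now let $\Lambda=2$ and $r\ge1$. By Theorem~\ref{th4}, the forced system is uniformly iISS for $\delta>r+\ln(6/5)$ and is not uniformly iISS for $\delta<r+\ln(6/5)$. The gap between the two dwell times is unbounded as $r\to\infty$. If instead $\Lambda=3/2$, then $\Theta\ge16/15$ for all $\delta$ and $r$, and no dwell time gives uniform iISS.
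\end{example}

\section{Conclusions}\label{Sec6}

For delay-dependent impulses with a minimum dwell time, conditions (D) and (E) determine which nonlinear Lyapunov--Krasovskii rates guarantee uniform iISS with the gain of the Lyapunov inequalities. When $\mu/\sigma$ is bounded, they determine which rates guarantee uniform iISS with some gain. An integral test reduces the criterion to (D) in the usual cases, including the setting of \cite[Theorem~1]{Z}. We have not characterized iISS with a free gain when $\mu/\sigma$ is unbounded. We have also not treated average dwell times, or the maximum dwell times and arbitrary impulse sequences considered in the other theorems of \cite{Z}.

\end{document}
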